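# Error Correction versus Consistency: A Trichotomy for Loss-based Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allwein, Schapire and Singer reduce a $k$-class problem to binary problems using a matrix over $\{-1,0,+1\}$, and decode with the margin loss used in training. We ask how much error correction such a code can provide if the result must be Bayes consistent. We measure error correction by the factor $\kappa$ that converts average binary loss into multiclass error. For every calibrated loss in their framework and every sufficiently large fixed integer $d$, the least $\kappa$ of a consistent code with at most $k^d$ columns is $2+o(1)$, or $\log_2k+O(1)$, or $k/(2d)+O(1)$. The hinge and square losses are of the first kind, and the exponential loss is of the third. The second kind consists exactly of the losses whose optimal risk is an affine function of Shannon entropy. No convexity or smoothness is assumed. We also characterize all consistent ternary codes for the exponential, logistic and square losses, and find the best constant in the excess-error bound of each.

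## 1. Introduction

Output codes (Dietterich & Bakiri, 1995) use redundancy to protect a multiclass classifier from the mistakes of its binary components. Allwein, Schapire and Singer (2000) allowed zeros in the coding matrix and introduced *loss-based decoding*, which predicts the label whose row suffers the least total loss. For a good code, they showed that the training error is at most about twice the normalized binary loss, however many classes there are. Their bound treats all losses alike.

When labels are noisy, we also want *consistency*: optimal binary predictions should decode to a most probable label. This is understood for two decoders on codes without zeros. James and Hastie (1998) showed that summing probabilities, which corresponds to the square loss, is consistent exactly for equidistant codes. In the work closest to ours, Kumoi (2026) showed that summing log-probabilities, which corresponds to the logistic loss, is consistent exactly for codes invariant under all relabelings. Kumoi also observed that this excludes short codes of large distance. Ramaswamy, Babu, Agarwal and Williamson (2014) treated the one-against-all and all-pairs codes, as well as general codes with decoders designed for them. Langford and Beygelzimer (2005) showed that Hamming decoding of codes without zeros is inconsistent, and obtained square-root regret bounds from probability estimates on Hadamard codes.

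In this paper, we determine what consistency costs in error correction for every loss, with zeros allowed. Table 1 gives the answer. The zeros are essential. With them, the logistic loss escapes Kumoi's obstruction at a logarithmic price, and the hinge loss and Hamming decoding become consistent at asymptotically no price. For the exponential loss, they give asymptotically no help.

| Optimal binary risk | Examples | Least $\kappa$ |
|---|---|---|
| has a corner at $1/2$, or is a polynomial | hinge, Hamming, square | $2+o(1)$ |
| is an affine function of entropy | logistic | $\log_2k+O(1)$ |
| anything else | exponential | $k/(2d)+O(1)$ |

*Table 1: The best consistent codes with at most $k^d$ columns (Theorem 10).*

Sections 2 and 3 set up the problem and give tests for consistency. In Section 4, we characterize the consistent codes for three common losses, extending the theorems of James and Hastie and of Kumoi. In Section 5, we prove lower bounds for general losses. The main step is a functional equation showing that, in the absence of a corner, only polynomials and entropy permit cancellation among large columns. Section 6 gives matching constructions.

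## 2. Margin-based Losses and Their Gains

Following Allwein et al., we consider measurable losses $L:\mathbb R\to[0,\infty)$ with
$$\frac{L(z)+L(-z)}2\ge L(0)>0 \quad\text{for all } z. \tag{1}$$
If the positive and negative labels have masses $a,b\ge0$, the best prediction improves on the prediction $0$ by the *gain*
$$J(a,b)=(a+b)L(0)-\inf_z\,\bigl(aL(z)+bL(-z)\bigr).$$
This is the usual passage from a loss to a divergence (Nguyen, Wainwright, & Jordan, 2009). The function $J$ is convex, symmetric and homogeneous of degree one, and $J(a,a)=0$ by Eq. (1).

We call $L$ *admissible* if also $J(a,b)>0$ for $a\ne b$. This is the calibration condition needed already for two classes (compare Bartlett, Jordan, & McAuliffe, 2006). We assume it throughout.

Let $g(u)=J(u,1-u)$. Then $g$ is convex and continuous on $[0,1]$, satisfies $g(u)=g(1-u)$ and $0\le g\le L(0)$, and vanishes only at $1/2$. Write
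$$e(u)=u\ln u+(1-u)\ln(1-u).$$
We divide losses into four types.

**Kinked losses.** Here $g$ is not differentiable at $1/2$. The hinge loss $(1-z)_+$ has $J=|a-b|$. The loss $(1-\operatorname{sign}z)/2$, which gives Hamming decoding, has $J=|a-b|/2$. So does the loss $1/(1+e^{2z})$.

**Polynomial losses.** Here $g$ is a polynomial. The square loss $(1-z)^2$ has $J=a+b-4ab/(a+b)$, so $g(u)=(2u-1)^2$.

**Entropic losses.** Here $g(u)=c\,(e(u)+\ln2)$ for some $c>0$. The logistic loss $\ln(1+e^{-2z})$ has $c=1$.

**Rigid losses.** These are all the others. The exponential loss $e^{-z}$, with $J=a+b-2\sqrt{ab}$, is an example.

## 3. Consistent Output Codes

Let $\mathcal Y$ be a set of $k\ge3$ labels, and let $\mathbf M\in\{-1,0,+1\}^{k\times\ell}$ with $\ell\ge1$. Columns may repeat, and each must contain both signs. The *sides* $A_s,B_s$ of column $s$ are its sets of positive and negative labels, and its *support* is $U_s=A_s\cup B_s$. A column *opposes* two labels if they lie on different sides. Given predictions $\mathbf f\in\mathbb R^\ell$, loss-based decoding returns a label $r$ minimizing
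$$d_r(\mathbf f)=\sum_sL(M(r,s)f_s).$$

Let $N_r$ be the *weight* of row $r$, that is, its number of nonzero entries, and let $N$ be the average weight. Let $\sigma_{ij}$ count the columns opposing $i$ and $j$, a distance also used by Escalera, Pujol and Radeva (2009). Put $\sigma=\min_{i\ne j}\sigma_{ij}$ and define the *amplification factor*
$$\kappa=N/\sigma .$$
Without zeros, this is the ratio $\ell/\rho$ of Allwein et al. Their bound charges $L(0)$ for each zero entry, but a small change to their proof removes that charge.

**Theorem 1** *Suppose that all rows have equal weight and $\sigma>0$. Let $\varepsilon$ be the average binary loss over the example–column pairs with nonzero entry. Then the training error is at most $\kappa\varepsilon/L(0)$.*

**Proof:** If an example with label $y$ is misclassified, then $d_r\le d_y$ for some $r\ne y$. Zeros contribute equally to the two sums. The loss on the nonzero entries of row $y$ is therefore at least the average of this quantity for rows $y$ and $r$. By Eq. (1), applied to the opposing columns, that average is at least $\sigma L(0)$. Sum over the examples. ■

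The factor is exact when $\inf L=0$. Take $i,j$ with $\sigma_{ij}=\sigma$ and a near-minimizer $z^*$ of $L$. Let $\mathbf f^{ij}$ be zero on the columns opposing $i$ and $j$, and let it give margin $z^*$ to every other nonzero entry of these two rows. Its average loss is nearly $L(0)/\kappa$ under either label, and any decoder gets one of the two wrong. Our constructions will all have equal row weights. Our lower bounds do not assume this.

Now let $p$ be the conditional distribution of the label, and write $p(S)=\sum_{r\in S}p_r$. The expected total loss is $R_p(\mathbf f)=\sum_rp_rd_r(\mathbf f)$. Minimizing column by column gives
$$\inf_{\mathbf f}R_p(\mathbf f)=\ell L(0)\,p(\mathcal Y)-\Psi(p),\qquad \Psi(p)=\sum_sJ_s(p),\qquad J_s(p)=J(p(A_s),p(B_s)).$$
These formulas also apply to unnormalized $p\ge0$. Let $X_p(\mathbf f)=R_p(\mathbf f)-\inf R_p$ be the excess loss.

Following Zhang (2004) and Tewari and Bartlett (2007), we call $\mathbf M$ *consistent* for $L$ if, for every distribution $p$, there is $\epsilon>0$ such that $X_p(\mathbf f)<\epsilon$ forces every minimizer of $d_r(\mathbf f)$ to be a mode of $p$.

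We need one sufficient and one necessary condition. Let $p^{ij}$ be obtained from $p$ by replacing $p_i$ and $p_j$ with their mean.

**Lemma 2** *The code is consistent if $\Psi(p)>\Psi(p^{ij})$ whenever $i$ is a mode of $p$ and $j$ is not. This holds if $\Psi$ is a symmetric function on the simplex and either (a) $g$ is strictly convex and $\sigma>0$, or (b) the code contains the all-pairs code.*

**Proof:** If $p_i>p_j$ and $d_j(\mathbf f)\le d_i(\mathbf f)$, then $R_p(\mathbf f)\ge R_{p^{ij}}(\mathbf f)$. Hence
$$X_p(\mathbf f)\ge\Psi(p)-\Psi(p^{ij}), \tag{2}$$
which proves the first claim. Let $p'$ be $p$ with coordinates $i,j$ exchanged. If $\Psi$ is symmetric, then
$$\Psi(p)-\Psi(p^{ij})=\sum_s\left[\frac{J_s(p)+J_s(p')}2-J_s(p^{ij})\right]. \tag{3}$$
Every term is nonnegative by convexity. In case (a), every column opposing $i$ and $j$ gives a positive term. In case (b), the column with sides $\{i\},\{j\}$ gives $J(p_i,p_j)>0$. ■

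For the necessary condition, fix $i\ne j$. Let $\mathcal Y'=\mathcal Y\setminus\{i,j\}$ and
$$W=\{p:\ p_i=p_j=x,\ \ 0<p_r<x\text{ for all }r\in\mathcal Y'\}.$$
We regard $W$ as an open cone with coordinates $x$ and $(p_r)_{r\in\mathcal Y'}$.

**Lemma 3** *If $L$ is not kinked and $\mathbf M$ is consistent, then $\partial_i\Psi=\partial_j\Psi$ almost everywhere on $W$.*

**Proof:** The function $g$ is differentiable outside a countable set. The ratio $p(A_s)/p(B_s)$ takes any given value only on a null subset of $W$, unless the sides are $\{i\},\{j\}$. For that column the ratio is $1$, and $g$ is differentiable at $1/2$. Thus the concave function $\Phi(p)=\inf R_p$ is differentiable at almost every $p\in W$. Fix such a point.

Move mass $\delta>0$ from $j$ to $i$, obtaining $p^\delta>0$ with unique mode $i$. Along a minimizing sequence for $R_{p^\delta}$, the vectors $(d_r(\mathbf f))_r$ are bounded. A limit point $v$ satisfies $q\cdot v\ge\Phi(q)$ for all $q\ge0$, with equality at $p^\delta$. It is therefore a supergradient of $\Phi$ at $p^\delta$, and consistency gives $v_i\le v_j$.

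As $\delta\to0$, these supergradients converge to $\nabla\Phi(p)$ (Rockafellar, 1970, Corollary 24.5.1). Hence $\partial_i\Phi(p)\le\partial_j\Phi(p)$. Exchanging $i$ and $j$ gives equality. ■

This proof uses only that the mode is among the minimizers of $d_r$. Our negative results therefore hold under every rule for breaking ties.

We now expand the identity in Lemma 3. Let $w(A,B)$ count the columns with sides $A,B$ in either order, and write $A+i$ for $A\cup\{i\}$. For disjoint $A,B\subseteq\mathcal Y'$, put
$$\alpha(A,B)=w(A+i,B)-w(A+j,B),$$
$$\beta(A,B)=w(A+i,B+j)-w(A+j,B+i).$$
These numbers all vanish exactly when $w$ is invariant under exchanging $i$ and $j$. Also put
$$\psi(a,b)=\partial_aJ(a,b),\qquad \chi(a,b)=\psi(a,b)-\psi(b,a)=g'\!\left(\frac a{a+b}\right).$$
Columns with $i,j$ on the same side cancel, so Lemma 3 becomes
$$\sum_{(A,B):\,B\ne\emptyset}\alpha(A,B)\,\psi\bigl(x+p(A),\,p(B)\bigr)+\sum_{\{A,B\}:\,A\cup B\ne\emptyset}\beta(A,B)\,\chi\bigl(x+p(A),\,x+p(B)\bigr)=0. \tag{4}$$
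The second sum is over unordered pairs. It is well defined because $\beta$ and $\chi$ are both antisymmetric.

## 4. Analysis of the Exponential, Logistic and Square Losses

We first consider gains of the form
$$g(u)=P(u)+c\,e(u), \tag{5}$$
where $P$ is a polynomial with $P(u)=P(1-u)$. For $S\subseteq\mathcal Y$, define the *net count*
$$n(S)=\#\{s:S\text{ is a side of column }s\}-\#\{s:U_s=S\}.$$
For $i\in U_s$, let $B_s^i$ be the side of column $s$ that does not contain $i$.

**Lemma 4** *Suppose that Eq. (5) holds and $\mathbf M$ is consistent.*

*(a) If $c\ne0$, then $n(S)$ depends only on $|S|$.*

*(b) If $P$ has degree $D\ge2$, then for all $i\neq j$ and nonempty $T\subseteq\mathcal Y'$,*
$$\sum_{s:\,U_s=T+i}p(B_s^i)^D=\sum_{s:\,U_s=T+j}p(B_s^j)^D$$
*as polynomials in $p$. In particular, whether a set is a support depends only on its size.*

**Proof:** Differentiation gives
$$\psi(a,b)=c\ln\frac a{a+b}+Q\!\left(\frac b{a+b}\right),\qquad Q(v)=P(v)-vP'(v).$$
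In case (b), $Q$ also has degree $D$. By Lemma 3 and continuity, everywhere on $W$ we have
$$c\sum_{T\subseteq\mathcal Y'}\bigl(n(T+i)-n(T+j)\bigr)\ln(x+p(T))+H=0, \tag{6}$$
where
$$H=\sum_{s:\,i\in U_s}Q\!\left(\frac{p(B_s^i)}{p(U_s)}\right)-\sum_{s:\,j\in U_s}Q\!\left(\frac{p(B_s^j)}{p(U_s)}\right).$$

Fix generic values of $(p_r)_{r\in\mathcal Y'}$, so that the numbers $p(T)$ and $p(T)/2$, for nonempty $T$, are all distinct. Then $H$ is a rational function of $x$ whose denominators are powers of $x+p(T)$ and $2x+p(T)$.

Differentiate Eq. (6) in $x$. The derivative of a rational function has zero residue at every pole, so $c\,(n(T+i)-n(T+j))=0$ for every $T$. Since $i,j$ are arbitrary, this proves (a). It also shows that $H=0$.

The coefficient of $(x+p(T))^{-D}$ in $H$ now gives the identity in (b). Each side of that identity is nonzero exactly when its sum is nonempty, which gives the last claim. ■

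For distinct $r,r'\in U$, let $\sigma_U(r,r')$ count the columns with support $U$ that oppose $r$ and $r'$.

**Theorem 5** *A code is consistent*

*(a) for the exponential loss if and only if $w(A,B)$ depends only on $|A|$ and $|B|$;*

*(b) for an entropic loss if and only if all rows have equal weight and $n(S)$ depends only on $|S|$;*

*(c) for the square loss if and only if all rows have equal weight and $\sigma_U(r,r')$ depends only on $|U|$.*

*In each case, a consistent code has symmetric $\Psi$.*

**Proof:** We begin with necessity. For the exponential loss,
$$\psi(a,b)=1-\frac{\sqrt{ab}}a,\qquad\chi(a,b)=\left(\frac1b-\frac1a\right)\sqrt{ab}.$$
Different terms of Eq. (4) involve different unordered pairs of linear forms with coefficients in $\{0,1\}$. The products $ab$ are thus squarefree, nonconstant and pairwise nonproportional. Square roots of elements in distinct square classes of a field of characteristic zero are linearly independent over that field. Applying this to the field of rational functions shows that every $\alpha$ and $\beta$ vanishes. Transpositions generate all permutations, so the condition in (a) follows.

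For an entropic loss,
$$\Psi(p)/c=\sum_Sn(S)\,p(S)\ln p(S)+(\ln2)\sum_rN_rp_r. \tag{7}$$
The first sum is symmetric by Lemma 4(a). Lemma 3 then gives $N_i=N_j$.

For the square loss,
$$\Psi(p)=\sum_rN_rp_r-4\sum_U\frac1{p(U)}\sum_{\{r,r'\}\subseteq U}\sigma_U(r,r')\,p_rp_{r'}. \tag{8}$$
On $W$, a set $U=T+i+j$ with $T\ne\emptyset$ contributes
$$-\frac4{2x+p(T)}\sum_{r\in T}\bigl(\sigma_U(i,r)-\sigma_U(j,r)\bigr)p_r$$
to $\partial_i\Psi-\partial_j\Psi$. For generic $p$, no other term has a pole at $x=-p(T)/2$. Hence $\sigma_U(i,r)=\sigma_U(j,r)$ for any three distinct labels of $U$, so $\sigma_U$ is constant on pairs. Comparing coefficients of $p_r^2$ in Lemma 4(b) gives $\sigma_{T+i}=\sigma_{T+j}$. The second part of Eq. (8) is therefore symmetric, and Lemma 3 again gives $N_i=N_j$.

Conversely, each condition makes $\Psi$ symmetric, directly in (a) and by Eqs. (7) and (8) in (b) and (c). Each also makes $\sigma_{ij}$ independent of the pair, since
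$$\sigma_{ij}=-\sum_{S\ni i,j}n(S)=\sum_{U\ni i,j}\sigma_U(i,j).$$
Some pair is opposed, so $\sigma>0$, and Lemma 2(a) applies. ■

For codes without zeros, part (b) is Kumoi's theorem and part (c) is that of James and Hastie.

To see the effect of zeros, take the columns $\{1,2\}$ versus $\{3,4\}$, $\{1\}$ versus $\{2\}$, and $\{3\}$ versus $\{4\}$. This code is consistent for the logistic loss, since $n$ vanishes on all sets of size two or three. It is inconsistent for the exponential loss. At $p\propto(90,1,100,90)$, the optimal predictions give $d_1\approx2.55$ and $d_3\approx2.64$.

For consistent codes, $\kappa$ also determines the best bound on the error in excess of the Bayes error.

**Corollary 6** *Let $\mathbf M$ be consistent for the exponential, logistic or square loss. Put $\lambda=2$ in the first two cases and $\lambda=1$ in the third. For any distribution of examples and any binary hypotheses, let $\bar\varepsilon=\mathrm E[X_p(\mathbf f)]/N$ be the average excess binary loss. Then the excess multiclass error is at most*
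$$\sqrt{\lambda\kappa\bar\varepsilon}.$$
*For every such code, the constant $\lambda\kappa$ is the smallest possible.*

**Proof:** For these losses, $g''\ge g''(1/2)=8/\lambda$. Suppose that $i$ is a mode and $j$ is predicted, and put $\delta=(p_i-p_j)/2$. Since $J(a,b)=(a+b)\,g(a/(a+b))$ and $a+b\le1$, each opposing column contributes at least $4\delta^2/\lambda$ to Eq. (3). By Eq. (2),
$$(p_i-p_j)^2\le\lambda X_p(\mathbf f)/\sigma .$$
Taking expectations and using Jensen's inequality gives the bound.

For sharpness, use the vector $\mathbf f^{ij}$ of Section 3. The decoder fails to return one of $i,j$. Give that label probability $1/2+\delta$ and the other $1/2-\delta$. The excess error is at least $2\delta$. As $L(z^*)\to\inf L$, the excess loss tends to
$$\sigma g(1/2+\delta)=(4/\lambda+o(1))\,\sigma\delta^2 .$$
Let $\delta\to0$. ■

## 5. Analysis of General Losses

For a general loss, $g$ need not be smooth, so we cannot begin by comparing singularities. We instead remove all but one term of Eq. (4) by directional differentiation, a method that goes back to Abel. The remaining equation leads to exactly the gains in Eq. (5).

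**Theorem 7** *Suppose that $L$ is not kinked and $g$ is not of the form (5). There is an integer $\tau$, depending only on $L$, such that in every consistent code, $w(A,B)$ depends only on $|A|$ and $|B|$ whenever both exceed $\tau$.*

**Proof:** Let $\mathcal E$ be the space of functions
$$R(u)+c_1\ln u+c_2\ln(1-u),$$
where $R$ is rational with no finite poles outside $\{0,1\}$. This space is invariant under $u\mapsto1-u$. For $\tau\ge2$, let $I_\tau=\bigl(\frac1{\tau+1},\frac\tau{\tau+1}\bigr)$.

We first choose $\tau$. Suppose that on every $I_\tau$, the derivative $g'$ agrees almost everywhere with a member of $\mathcal E$. By analyticity, it is the same member each time. Since $g$ is convex and continuous on $[0,1]$, it is absolutely continuous and $g'$ is integrable. Thus $R$ has no pole at $0$ or $1$ and is a polynomial. Integrating, and averaging $g(u)$ with $g(1-u)$, gives Eq. (5), a contradiction. We may therefore fix $\tau$ so that $g'$ agrees with no member of $\mathcal E$ almost everywhere on $I_\tau$.

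It suffices to show, for all $i\ne j$, that $\alpha(A,B)=\beta(A,B)=0$ when $|A|,|B|\ge\tau$. Suppose that one of these coefficients is nonzero. Write its term in Eq. (4) as a multiple of $F(a,b)$, where $F\in\{\psi,\chi\}$ and $a,b$ are linear forms on $W$. Let $V$ be the span of $a,b$, and let $V'$ be the corresponding span for any other term.

We claim that $V\cap V'$ lies in one of the lines spanned by $a$, $b$ or $a+b$. Otherwise it contains $\mu a+\nu b$ with $\mu,\nu$ nonzero and distinct. On $\mathcal Y'$, this form has coefficient $\mu$ on $A$, coefficient $\nu$ on $B$, and zero elsewhere. The other term must then use the same two sets. The only such terms are those of $\alpha(A,B)$, $\alpha(B,A)$ and $\beta(A,B)$. In their spans, a form with these coefficients on $\mathcal Y'$ has $x$-coefficient $\mu$, $\nu$ and $\mu+\nu$, respectively. These three numbers are distinct, which proves the claim.

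Consequently, there is a direction $\xi$ on which all forms in $V'$ vanish and for which
$$(a(\xi),b(\xi))\in\{(0,1),\,(1,0),\,(1,-1)\}.$$
Differentiation along $\xi$ annihilates the other term, and acts on $F$ as $\partial_b$, $\partial_a$ or $\partial_a-\partial_b$. All terms are locally bounded, so we may take derivatives in the sense of distributions. Apply one such derivative for each other term. After further differentiation if necessary, we obtain
$$\partial_a^m\,\partial_b^m\,(\partial_a-\partial_b)^mF=0 \tag{9}$$
for some $m\ge1$, on the image of $W$ under $(a,b)$. Since $|A|,|B|\ge\tau$, this image contains the cone of positive $a,b$ with $1/\tau<a/b<\tau$.

The function $F$ is homogeneous of degree zero, so $F=\varphi(z)$ with $z=a/b$. The three operators send $b^{-h}\varphi(z)$ to $b^{-h-1}$ times
$$\varphi',\qquad -z\varphi'-h\varphi,\qquad (1+z)\varphi'+h\varphi,$$
respectively. Thus Eq. (9) is a linear ordinary differential equation of order $3m$, with polynomial coefficients and leading coefficient $\pm z^m(1+z)^m$. The leading coefficient does not vanish for $z>0$. Hence all distributional solutions are classical (Hörmander, 1990, Section 3.1), and they form a space of dimension $3m$.

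In terms of $u=a/(a+b)$, the following $3m$ functions are linearly independent solutions:
$$1,\quad \ln u,\quad \ln(1-u),\qquad u^h,\quad\left(\frac u{1-u}\right)^h,\quad\left(\frac{1-u}u\right)^h\qquad(1\le h<m).$$
Indeed, the last three families are annihilated by $(\partial_a-\partial_b)^m$, $\partial_a^m$ and $\partial_b^m$, respectively. The logarithms are combinations of $\ln a$, $\ln b$ and $\ln(a+b)$.

It follows that $F(u,1-u)$ agrees with a member of $\mathcal E$ almost everywhere on $I_\tau$. Since
$$g'(u)=\chi(u,1-u)=\psi(u,1-u)-\psi(1-u,u),$$
so does $g'$. This contradicts the choice of $\tau$. ■

We now turn these restrictions into lower bounds on $\kappa$. For the exponential loss, Theorem 5(a) lets us take $\tau=1$. For rigid losses of the form (5), we also set $\tau=1$.

**Theorem 8** *Let $t\ge1$ be an integer with $t+1\le k/2$, and let $\mathbf M$ be a consistent code with $3\ell<\binom k{t+1}$.*

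*(a) If $L$ is rigid and $t\ge\tau$, then $\kappa\ge k/(2t)$.*

*(b) If $L$ is entropic, then $\kappa\ge\log_2(k/t-1)$.*

*Moreover, every code, of any length, has $\kappa\ge2(k-1)/k$.*

**Proof:** Let $a_s=|A_s|$ and $b_s=|B_s|$. Define the *rate* of a nonempty group of columns to be
$$(k-1)\,\frac{\sum_s(a_s+b_s)}{\sum_s2a_sb_s}.$$
As in Plotkin's (1960) bound, we compare $\sigma$ with the average of the $\sigma_{ij}$. This shows that $\kappa$ is at least the rate of the whole code. It is therefore at least the smallest rate in any partition of the columns into groups. Since $2ab\le k(a+b)/2$ when $a+b\le k$, the last claim follows.

Call a set *small* if its size is at most $t$, *large* if its size is at least $k-t$, and *medium* otherwise. Call a column *thin* if it has a small side. If that side has size $a$, the column has rate at least
$$\frac{k-1}2\left(\frac1a+\frac1{k-a}\right)\ge\frac k{2t}. \tag{10}$$

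There are more than $3\ell$ sets of each medium size, so some set of that size is neither a side nor a support. Hence, whenever $n(S)$ depends only on $|S|$,
$$n(S)=0\quad\text{for every medium }S. \tag{11}$$

For (a), it suffices to show that every column is thin. Suppose first that $g$ is not of the form (5). If the smaller side of some column had size $a>t$, then Theorem 7 would make every set of size $a$ a side. This would give $2\ell\ge\binom ka\ge\binom k{t+1}$, a contradiction.

If $g$ is of the form (5), rigidity means that $c\ne0$ and $P$ is nonconstant. By symmetry, $P$ has degree at least two. Lemma 4(b) shows that no medium set is a support. Lemma 4(a) and Eq. (11) then show that no medium set is a side. The smaller side of a column cannot be large, so every column is thin.

For (b), Lemma 4(a) again gives Eq. (11). We can therefore pair the occurrences of each medium set as a side with its occurrences as a support. In each pair, make the second column a child of the first. Supports shrink from parent to child, so the columns form a forest whose roots have small or large support.

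A root with a small support or a large side is thin and has no children. Its rate is at least $k/(2t)\ge\log_2(k/t-1)$, by Eq. (10) and the inequality $2^{y/2}\ge y-1$.

In any other tree, the root has a large support $U$ and no side is large. The sides without children are small and partition $U$. Let $h_r$ count the columns of this tree whose support contains $r$. This is the depth of the leaf containing $r$, so Kraft's inequality gives $\sum_{r\in U}2^{-h_r}\le t$. By Jensen's inequality,
$$\sum_s(a_s+b_s)=\sum_{r\in U}h_r\ge|U|\log_2(|U|/t).$$
Each pair of labels is opposed at most once in the tree, so $\sum_s2a_sb_s\le|U|(k-1)$. The tree therefore has rate at least $\log_2(|U|/t)\ge\log_2(k/t-1)$. ■

## 6. Constructions

Each type of loss calls for a different code. For polynomial losses we use the standard construction of variables with limited independence (Joffe, 1974). For entropic losses we use nested dichotomies (Frank & Kramer, 2004). For rigid losses we use the $t$-versus-rest codes considered by Kumoi, together with all pairs. For kinked losses we show that a small proportion of all-pairs entries in each row makes a random dense code consistent.

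**Theorem 9** *There are consistent codes with equal row weights and the following parameters.*

*(a) If $g$ is a polynomial of degree $D$: $\ \ell\le(2k)^D$ and $\kappa\le2$.*

*(b) If $L$ is kinked and $k$ is large: $\ \ell=O(k^{6.5})$ and $\kappa\le2+O(k^{-1/2})$, with constants depending on $L$.*

*(c) If $L$ is entropic and $t\le k/2$ divides $k$: $\ \ell=(k/t-1)\binom kt$ and $\kappa\le\lceil\log_2(k/t)\rceil+1$.*

*(d) For any $L$ and $2\le t\le k/2$: $\ \ell=\binom kt+\binom k2$ and $\kappa\le k/(2t)+2$.*

**Proof:** (a) Note that $D\ge2$ and $g$ is strictly convex. Identify the labels with distinct elements of a field of characteristic two and size less than $2k$. Fix a map from the field to $\{-1,+1\}$ taking each value equally often. For each polynomial of degree less than $D$, form a column by evaluating it at the labels and applying this map. Any set of at most $D$ entries of a random column is independent and uniform.

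On the simplex, $g(p(A_s))$ is a polynomial of degree at most $D$ in the entries of column $s$. Its average is thus the same as for a fully random column, so $\Psi$ is symmetric. Each pair is opposed in half the columns. Deleting the constant columns changes $\Psi$ by a constant and leaves $\sigma$ unchanged. Hence $\kappa\le2$, and Lemma 2(a) applies.

(b) Let $\gamma>0$ be the right derivative of $g$ at $1/2$, so that $J(a,b)\ge\gamma|a-b|/2$. In this part, let $g'$ be the mean of the one-sided derivatives. It is nondecreasing and satisfies $g'(1-u)=-g'(u)$. By convexity,
$$|g'|\le G:=2kL(0)\quad\text{on }\left[\tfrac1{2k},\,1-\tfrac1{2k}\right].$$

For a class of sets of VC-dimension $V$, the expected largest difference between probability and frequency in $m$ independent samples is $O(\sqrt{V/m})$ (Vershynin, 2018, Theorem 8.3.23). Halfspaces in $\mathbb R^k$ have VC-dimension $k+1$. We can therefore choose $m$ columns in $\{-1,+1\}^k$ so that the number in every halfspace is within $\Delta=O(\sqrt{mk})$ of its expectation under the uniform distribution. Delete any constant columns, and append
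$$h=\lfloor4G\Delta/\gamma\rfloor+1$$
copies of the all-pairs code.

Let $i$ be a mode of $p$, let $\delta=(p_i-p_j)/2>0$, and put $q=p^{ij}$. By Eq. (3), the appended columns contribute at least $h\gamma\delta$ to $\Psi(p)-\Psi(q)$.

A dense column $\xi$ contributes only if it opposes $i$ and $j$. In that case, let $v(\xi)$ be the $q$-mass of the side containing $i$. The contribution is
$$g(v(\xi)+\delta)-g(v(\xi))\ge\delta\,g'(v(\xi)).$$
Since $q_i=q_j\ge1/(2k)$, we have $|g'(v(\xi))|\le G$. For $\theta\ge0$, let
$$E_\theta^\pm=\{\xi\in\{-1,+1\}^k:\ \xi_i\ne\xi_j,\ \pm g'(v(\xi))>\theta\}.$$
Exchanging coordinates $i$ and $j$ replaces $v$ by $1-v$, so these two sets have equal probability.

Split each set according to the sign of $\xi_i$. Each part is the intersection of a halfspace with a subcube. It is also cut out of the whole cube by one halfspace, since the two fixed coordinates can be given large coefficients. Thus the numbers of chosen columns in $E_\theta^+$ and $E_\theta^-$ differ by at most $4\Delta$. Integrating over $0\le\theta\le G$ gives $\sum_\xi g'(v(\xi))\ge-4G\Delta$, where the sum is over the opposing dense columns. Hence
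$$\Psi(p)-\Psi(q)\ge\delta\,(h\gamma-4G\Delta)>0,$$
and Lemma 2 proves consistency.

Finally, $N\le m+hk$, $\ \sigma\ge m/2-2\Delta$ and $\ell\le m+hk^2$. Taking $m=k^6$ gives $\Delta=O(k^{3.5})$ and $h=O(k^{4.5})$, which proves (b).

(c) Put $q=k/t$. Baranyai's (1975) theorem states that, when $t$ divides $k$, the $t$-subsets of $\mathcal Y$ can be divided into $\binom{k-1}{t-1}$ partitions of $\mathcal Y$. Fix a full binary tree with $q$ leaves and depth $\lceil\log_2q\rceil$. For each partition, place its blocks at the leaves in each of the $q$ cyclic shifts. Each internal node of each resulting tree supplies a column opposing its two subtrees.

There are $(q-1)\binom kt$ columns, and the shifts make all row weights equal. The net count is $q$ on every $t$-set and zero on all other proper subsets. Theorem 5(b) therefore proves consistency. Each pair is separated in $\binom{k-2}{t-1}$ partitions, so
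$$\kappa\le\lceil\log_2q\rceil\,\frac{k-1}{k-t}\le\lceil\log_2q\rceil\,\frac q{q-1}\le\lceil\log_2q\rceil+1 .$$

(d) Take one column opposing each $t$-set to its complement, together with the all-pairs code. This code is consistent by Lemma 2(b), and
$$\kappa=\frac{\binom kt+k-1}{2\binom{k-2}{t-1}+1}\le\frac{k(k-1)}{2t(k-t)}+1\le\frac k{2t}+2. \qquad ■$$

Combining the upper and lower bounds gives the result stated in the introduction.

**Theorem 10** *Let $L$ be admissible, and let $\kappa_L(k,d)$ be the least amplification factor of a consistent code with $k$ rows and at most $k^d$ columns. There is $d_0=d_0(L)$ such that, for every fixed integer $d\ge d_0$, as $k\to\infty$,*
$$\kappa_L(k,d)=\begin{cases}2+o(1)&\text{if }L\text{ is kinked or polynomial},\\[2pt] \log_2k+O(1)&\text{if }L\text{ is entropic},\\[2pt] k/(2d)+O(1)&\text{if }L\text{ is rigid}.\end{cases}$$
*For the square, logistic and exponential losses, one may take $d_0=2$.*

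**Proof:** For large $k$, we have $3k^d<\binom k{d+1}$. The lower bounds follow from Theorem 8 with $t=d$, where we take $d_0\ge\tau$ in the rigid case. The upper bounds follow from Theorem 9, with $t=1$ in part (c) and $t=d$ in part (d). These last two codes have at most $k^d$ columns for every $d\ge2$.

For the square loss, take $k$ rows of a Sylvester–Hadamard matrix of order less than $2k$ and delete the constant columns. This code has $\kappa\le2$ and is consistent by Theorem 5(c). ■

By Corollary 6, the best constants $C$ in a bound $\sqrt{C\bar\varepsilon}$ on the excess error, over codes of length at most $k^d$, are
$$2+o(1),\qquad 2\log_2k+O(1),\qquad k/d+O(1)$$
for the square, logistic and exponential losses, respectively. Theorem 8 also applies beyond polynomial length. Taking $t$ to be a small constant fraction of $k$ shows that, for entropic and rigid losses, a consistent code with bounded $\kappa$ needs $2^{\Omega(k)}$ columns.

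These results concern exact consistency, unrestricted binary hypotheses, and decoding with the training loss. They do not rule out short codes that are approximately consistent, and a different decoder can avoid the lower bounds. For example, Allwein et al. also tested training with the exponential loss and decoding with $1/(1+e^{2z})$. At the optimal predictions this decoder sums probabilities, so it returns a Bayes label on Hadamard codes by the theorem of James and Hastie.

We have not determined the smallest $d_0$ for kinked losses. For the hinge loss and Hamming decoding, we can take $G=\gamma$ and $m=\lceil k^3/\eta^2\rceil$ in the proof of Theorem 9(b). For each small fixed $\eta>0$, this gives $\kappa\le2+O(\eta)$ with $O(k^4)$ columns. We do not know whether the exponent four is necessary.
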